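# COVERAGE FREQUENCY OF ADAPTIVE CREDIBLE BALLS FOR INFINITE-DIMENSIONAL EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

A density on the $d$-dimensional torus is estimated by giving its logarithm a Gaussian series prior of regularity $\alpha$, with a gamma prior on a power of the scale. Let $e_n$ be the Hellinger error of the posterior expected density and $r_n$ the radius of a credible ball around it. For every non-uniform sampling density with Hölder continuous logarithm, we prove that almost surely
$$\frac1n\sum_{m\le n}e_m^2\sim\frac{2\alpha}{d}\sum_{m\ge n}\frac{r_m^2}{m}.$$
No self-similarity or polished tail condition is needed. Among such densities whose logarithm has Sobolev smoothness $p\le\alpha+d/2$, we find the exact worst-case proportion of sample sizes, on the logarithmic scale, at which the ball inflated by a factor $L\ge1$ contains the truth. Lower bounds are given when $\alpha$ also has a prior on a compact range. No confidence procedure that adapts to a smoothness above $2p$ can guarantee proportion one.

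*Key words and phrases.* Adaptive credible set, frequentist coverage, infinite-dimensional exponential family, marginal likelihood, posterior distribution.

**1. Introduction.** Let $X_1,X_2,\dots$ be independent observations with law $P_0$ and density $f_0$ on the torus $\mathbb T^d=[0,1)^d$. We ask what the spread of an adaptive posterior says about the actual error of the Bayes estimator, when $f_0$ is only known to have some smoothness.

The functions $\phi_j(x)=\cos(2\pi j\cdot x)+\sin(2\pi j\cdot x)$, $j\in\mathbb Z^d$, form an orthonormal basis of $L_2(\mathbb T^d)$. The model is the exponential family
$$f_\theta=\frac{e^{\theta}}{\int e^{\theta}},\qquad \theta=\sum_{j\ne0}\theta_j\phi_j,$$
and the loss is the Hellinger distance $h(f,g)=\|\sqrt f-\sqrt g\|_2$. For $p>0$ and $M\ge4$, let $\mathcal F_p(M)$ be the set of densities $f_0=f_{\theta_0}$ such that
$$\sum_j|j|^{2p}\theta_{0j}^2\le M,\qquad \|\theta_0\|_{C^{1/M}}\le M,\qquad \|\theta_0\|_2\ge1/M.$$
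Thus $\mathcal F_p=\bigcup_M\mathcal F_p(M)$ consists of all non-uniform densities whose logarithm is Hölder continuous and lies in the periodic Sobolev space of order $p$. Hölder continuity is automatic when $p>d/2$.

Scricciolo (2003) proposed mixing Gaussian priors on $\theta$ over their regularity, as Belitser and Ghosal (2003) had done for normal means, in order to attain the minimax rate without knowing $p$. Adaptive rates in this model are now available for several priors; see Scricciolo (2006), van der Vaart and van Zanten (2009), Gao and Zhou (2016) and Rousseau and Szabó (2017).

It is less clear whether the posterior reports its own error correctly. Confidence balls cannot both adapt over a wide range of smoothness and cover at all large sample sizes (Robins and van der Vaart, 2006; Bull and Nickl, 2013). In the white noise model, Szabó, van der Vaart and van Zanten (2015) found Sobolev signals at which the coverage of adaptive credible balls tends to zero along a subsequence. They proved coverage for signals with a *polished tail*. The results of Belitser (2017), and those of Rousseau and Szabó (2020) for sieve priors, also exclude the parameters whose bias is too large relative to the variance.

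We keep all of $\mathcal F_p$ and count the sample sizes at which the ball fails. Theorem 1 shows that past errors are asymptotically determined by future radii. Theorem 2 gives the exact worst-case frequency of coverage. For example, if $d=1$, $\alpha=2$ and the radius is doubled, every density in $\mathcal F_2$ is covered at no fewer than 90% of the sample sizes on the logarithmic scale, and this figure cannot be improved. Theorem 3 gives a lower bound when only the regularity is random. Theorem 4 shows that a positive proportion of failures is unavoidable for any procedure that adapts widely enough. We know of no earlier analogue of the identity or of the frequency formula, even for white noise. The average coverage of Wahba (1983) is a different notion, being taken over design points at a fixed sample size.

The argument in Scricciolo (2003) replaces the marginal likelihood and the posterior moments by normal-means expressions. We justify such a replacement in a basis that depends on $f_0$. This basis, and the device of freeing the normalizing constant, go back to Silverman (1982). Minus twice the log marginal likelihood ratio then takes the form $nB+\Phi$, where $B$ and $\Phi$ do not depend on $n$ once the scale is reparametrized. Szabó, van der Vaart and van Zanten (2013) studied the corresponding white noise criterion to obtain rates. Our main observation is that its minimum is a concave function of $n$ whose tangent line carries both quantities of interest. The slope gives the squared error, as the chain rule for marginal likelihoods suggests (Barron, 1999), and the intercept gives the posterior spread.

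**2. Main results.** Given a regularity $\alpha>0$ and a scale $\tau>0$, let the coefficients be independent with
$$\theta_j\sim N(0,\tau^2|j|^{-s}),\qquad s=2\alpha+d.$$
The regularity ranges over a set $\mathcal A\subset(0,\infty)$ with minimum $\underline\alpha$ and maximum $\bar\alpha$. Either $\mathcal A$ is finite and every point has positive prior mass, or it is a compact interval on which the prior density is bounded away from zero. Put $q=\bar\alpha+d/2$. We consider two priors.

**(A)** Given $\alpha$, the variable $\tau^{d/\alpha}$ has a fixed gamma distribution. For this prior we assume $0<p\le q$.

**(B)** The scale is $\tau=1$ and $\mathcal A$ is an interval. For this prior we assume $\underline\alpha<p\le\bar\alpha$.

The gamma law in (A) parallels the choice of van der Vaart and van Zanten (2009), since $\tau^{1/\alpha}$ acts as an inverse length scale.

Let $\hat f_n=E[f_\theta\mid X^n]$ and $e_n=h(\hat f_n,f_0)$. Fix $\gamma\in(0,1)$ and let $r_n$ be the posterior $\gamma$-quantile of $h(f_\theta,\hat f_n)$. For $L\ge1$, define the credible ball and its coverage frequency by
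$$\mathcal C_n=\{f:h(f,\hat f_n)\le Lr_n\},\qquad \mathrm{Fr}_T=\frac1{\log T}\sum_{n\le T}\frac{1\{f_0\in\mathcal C_n\}}{n}.$$

Unless stated otherwise, constants and the symbols $\lesssim$, $O$, $o$ are uniform over $f_0\in\mathcal F_p(M)$. The positive constants $c,C$ may change from line to line. *With high probability* means for all large $n$, outside an event of $P_0$-probability $O(n^{-2})$. Such statements also hold almost surely for all large $n$.

The proofs use the following quantities. Write $\ell=\log f_0$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(f_0)$. Define $\Lambda\phi_j=|j|^s\phi_j$. The operator $f_0^{-1}\Lambda$ is self-adjoint on $L_2(f_0)$ and has compact resolvent. Let $\psi_0=1,\psi_1,\dots$ be an orthonormal eigenbasis, with eigenvalues $0=\mu_0<\mu_1\le\cdots$. The min–max principle gives $\mu_i\asymp i^{s/d}$. Put
$$\lambda=n\tau^2,\qquad\eta=(\alpha,\lambda),\qquad N=\lambda^{d/s},\qquad a_i=\frac{\lambda}{\lambda+\mu_i},\qquad b_i=\langle\ell,\psi_i\rangle.$$
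With sums over $i\ge1$, define the following functions of $\eta$:
$$B=\sum(1-a_i)b_i^2,\qquad S=\sum a_i,\qquad V=\sum a_i^2,$$
$$\Phi=\sum\{-\log(1-a_i)-a_i\},\qquad K_t=tB+\Phi.$$
Let $D=\lambda\,\partial/\partial\lambda$. Since $Da_i=a_i(1-a_i)$, we have $D\Phi=V\le2\Phi$ and
$$nB+DK_n=n\sum(1-a_i)^2b_i^2+V\le2K_n.\tag{1}$$

Coordinatewise minimization in the basis $(\psi_i)$ shows that
$$B=\min_u\Big\{\|u-\ell\|^2+\lambda^{-1}\sum_j|j|^su_j^2\Big\},\qquad u_j=\int u\phi_j,\tag{2}$$
with a minimizer satisfying $\|u\|\le\|\ell\|$. Consequently
$$(\min f_0)B^\circ\le B\le(\max f_0)B^\circ,\qquad B^\circ=\sum_j\frac{|j|^s\theta_{0j}^2}{\lambda+|j|^s}.\tag{3}$$
In particular $B\gtrsim(1+\lambda)^{-1}$, and $B\lesssim N^{-2p/d}$ when $2p\le s$.

Let $F(t)$ be the infimum of $K_t(\eta)$, taken over $\mathcal A\times(0,\infty)$ under (A) and over $\mathcal A\times\{t\}$ under (B). In both cases $F$ is nondecreasing. By Lemma 1 in the Appendix, $\Phi\asymp N$ for large $\lambda$. Set $\varrho(x)=d/(2x+d)$. Taking $N=n^{\varrho(p)}$, with $\alpha=\bar\alpha$ under (A) and $\alpha=p$ under (B), gives
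$$F(n)\lesssim n^{\varrho(p)}.\tag{4}$$
Lemma 4 then shows that, under both priors and with high probability,
$$e_n+r_n\lesssim\sqrt{F(n)/n}\lesssim n^{-p/(2p+d)}.\tag{5}$$
So the balls are rate adaptive at all large sample sizes.

Under (A), $F$ is an infimum of affine functions with nonnegative coefficients. It is therefore concave, and $F(t)/t$ is nonincreasing. With $F'$ the right derivative, put
$$G(t)=F(t)/t-F'(t),\qquad\sigma(t)=tF'(t)/F(t)\in[0,1].$$

**Theorem 1.** *Use prior (A) with $\mathcal A=\{\alpha\}$. Let $f_0$ be any non-uniform density with Hölder continuous logarithm, and put*
$$\Sigma_n=\frac{2\alpha}{d}\sum_{m\ge n}\frac{r_m^2}{m}.$$
*Almost surely the series converges, $e_n^2+r_n^2=O(\Sigma_n)$, and*
$$\frac1n\sum_{m\le n}e_m^2\sim\Sigma_n.\tag{6}$$
*Moreover, along a non-random set of integers of natural density one, almost surely*
$$e_n^2+\frac{2\alpha}{d}r_n^2\sim\Sigma_n.\tag{7}$$
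*In particular, almost surely and for every $0<b<1/2$, we have $e_n=O(n^{-b})$ if and only if $r_n=O(n^{-b})$.*

PROOF. The density belongs to $\mathcal F_p(M)$ for some $p\le q$ and some $M$. By Lemma 5, almost surely
$$2e_n=\sqrt{F'(n)}+O(\sqrt{\mathcal E_n}),\qquad 2r_n=(1+o(1))\sqrt{\frac d{2\alpha}G(n)}+O(\sqrt{\mathcal E_n}),\tag{8}$$
where the non-random numbers $\mathcal E_n$ satisfy
$$\sum_{n\le m<2n}\mathcal E_m\lesssim n^{-c}F(n).\tag{9}$$
By Lemma 4 and (4), $F(t)\to\infty$ and $F(t)/t\to0$. Since $F'$ and $F(t)-tF'(t)$ are monotone, comparison with integrals gives
$$\sum_{m\le n}F'(m)\sim F(n),\qquad\sum_{m\ge n}\frac{G(m)}m\sim\int_n^\infty\frac{F(t)-tF'(t)}{t^2}\,dt=\frac{F(n)}n.$$
Summing (9) over dyadic blocks, and using the monotonicity of $F$ and $F(t)/t$, gives
$$\sum_{m\le n}\mathcal E_m=o(F(n)),\qquad\sum_{m\ge n}\frac{\mathcal E_m}m=o(F(n)/n).$$
By (8) and the triangle inequality for sums of squares, both sides of (6) are equivalent to $F(n)/(4n)$. The bound $e_n^2+r_n^2=O(\Sigma_n)$ now follows from (5).

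By (9) and Markov's inequality, the set
$$\mathcal N=\{n:n\mathcal E_n\le n^{-c/2}F(n)\}\tag{10}$$
omits $O(n^{1-c/2})$ integers from $[n,2n)$, with $c$ as in (9). Along $\mathcal N$, (8) yields (7). Finally, either of the two rate bounds implies $\Sigma_n=O(n^{-2b})$, by (6) or by the definition of $\Sigma_n$, and this in turn implies both. □

**Theorem 2.** *Use prior (A), let $0<p\le q=\bar\alpha+d/2$ and $L\ge1$, and put*
$$Q(p,L)=\frac{2q+d}{2p+d}\cdot\frac{(pL^2-\bar\alpha)_+}{qL^2-\bar\alpha}.$$

(i) *For every $f_0\in\mathcal F_p$, almost surely $\liminf_T\mathrm{Fr}_T\ge Q(p,L)$. For every $M$,*
$$\liminf_{T\to\infty}\inf_{f_0\in\mathcal F_p(M)}E_0\mathrm{Fr}_T\ge Q(p,L).$$

(ii) *If $\mathcal A$ is a single point, the constant is exact: for every $\epsilon>0$ there is $f_0\in\mathcal F_p$ for which almost surely $\limsup_T\mathrm{Fr}_T\le Q(p,L)+\epsilon$.*

PROOF. (i) Bound (9) holds for every $\mathcal A$, so we may define $\mathcal N$ by (10). By Lemma 5, for $n\in\mathcal N$ and with high probability,
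$$\frac{4ne_n^2}{F(n)}\le\sigma(n)+o(1),\qquad\frac{4nr_n^2}{F(n)}\ge\frac d{2\bar\alpha}\{1-\sigma(n)\}-o(1).\tag{11}$$
The equation $\sigma=L^2d(1-\sigma)/(2\bar\alpha)$ has the root $\sigma_L=\varrho(\bar\alpha/L^2)>\varrho(q)$. Fix a small $\epsilon>0$. At every $n\in\mathcal N$ with $\sigma(n)\le\sigma_L-\epsilon$, the ball covers with high probability.

Next we bound $\sigma$ from below. Take $n\in\mathcal N$ and $\eta$ in the set $H_n$ of near-minimizers defined in Lemma 4. By (1), Lemma 1(iii) and Lemma 5,
$$nB\ge V-DK_n\ge\frac d{2q}\Phi-o(F(n)).$$
Lemma 5 also gives $nB/F(n)=\sigma(n)+o(1)$ and $\Phi/F(n)=1-\sigma(n)+o(1)$. Hence $\sigma(n)\ge\varrho(q)-o(1)$ on $\mathcal N$.

On the other hand, $F'/F$ is nonincreasing, so (4) gives
$$\sum_{n\le T}\frac{\sigma(n)}n\le\log F(T)+O(1)\le\varrho(p)\log T+O(1).$$
Let $x_T$ be the logarithmic proportion of the $n\le T$ for which $\sigma(n)\le\sigma_L-\epsilon$. We have shown that
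$$x_T\varrho(q)+(1-x_T)(\sigma_L-\epsilon)\le\varrho(p)+o(1).$$
Solve for $x_T$, let $T\to\infty$, and then let $\epsilon\to0$. Both assertions follow because
$$\frac{(\sigma_L-\varrho(p))_+}{\sigma_L-\varrho(q)}=Q(p,L).$$

(ii) Since $Q(q,L)=1$, assume $p<q$. Choose
$$0<\beta<\min(p,\alpha/L^2),\qquad p<p'<q'<q,\qquad x=\frac{p'-\beta}{q'-\beta}.$$
Let $\varphi:[0,\infty)\to\mathbb R$ be continuous and piecewise linear, with $\varphi(0)=0$. At stage $i=1,2,\dots$ it has slope $\beta$ on an interval of length $(1-x)i$ and then slope $q'$ on an interval of length $xi$. Thus $\varphi(y)\sim p'y$. Put
$$\theta_{0j}=\pm\delta|j|^{-d/2}e^{-\varphi(\log|j|)},\qquad j\ne0.$$
This sequence has finite Sobolev norm of order $p$. By Khinchin's inequality and Kolmogorov's continuity criterion, almost every choice of signs makes $\theta_0$ Hölder continuous. Fix one such choice. The amplitude $\delta>0$ will be chosen last.

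Write $\lambda=k^s$. Since $f_0=1+O(\delta)$, (3) and Lemma 1(iii) give, as $t\to\infty$,
$$F(t)=\{1+O(\delta)+o(1)\}F^\circ(t),\qquad F^\circ(t)=\inf_k\{tB^\circ+\kappa k^d\},$$
for a constant $\kappa>0$. Moreover,
$$\delta^{-2}e^{2\varphi(\log k)}B^\circ=k^{-d}\sum_{j\ne0}\frac{|j/k|^{s-d}}{1+|j/k|^s}\,e^{-2\{\varphi(\log|j|)-\varphi(\log k)\}}.$$
The exponential factor lies between $|j/k|^{-2\beta}$ and $|j/k|^{-2q'}$, and $0<2\beta<2q'<s$. This Riemann sum is therefore bounded away from zero and infinity. It converges to a positive constant if $\log k$ lies in an interval of slope $\beta$ and its distance from the endpoints tends to infinity.

Define $y_t$ by $d\,y_t+2\varphi(y_t)=\log t$. The infimum in $F^\circ(t)$ is attained at $\log k=y_t+O(1)$. Let $\mathcal T$ be the set of $t$ for which, for some $i$, $y_t$ lies in the $i$th interval of slope $\beta$ at distance at least $\sqrt i$ from its endpoints. For $t\in\mathcal T$, the function $B^\circ$ is asymptotically a multiple of $k^{-2\beta}$ on the relevant range. Hence $F^\circ(zt)/F^\circ(t)\to z^{\varrho(\beta)}$ along $\mathcal T$, for each fixed $z>1$. By concavity,
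$$\sigma(t)\ge\frac{F(zt)/F(t)-1}{z-1}\ge\frac{(1-C\delta)z^{\varrho(\beta)}-1}{z-1}-o(1),\qquad t\in\mathcal T.$$
Because $\varrho(\beta)>\sigma_L$, the limit of the right side exceeds $\sigma_L$ if we take $z$ close to one and then $\delta$ small. By (8), almost surely the ball fails at all large $n\in\mathcal T\cap\mathcal N$.

The complement of $\mathcal T$ has logarithmic density $x(2q'+d)/(2p'+d)$. This tends to $Q(p,L)$ as $\beta\uparrow\min(p,\alpha/L^2)$, $p'\downarrow p$ and $q'\uparrow q$. □

The next result concerns mixing over the regularity alone.

**Theorem 3.** *Use prior (B), and let $\underline\alpha<p\le\bar\alpha$ and $L\ge1$. Both conclusions of Theorem 2(i) hold with $Q(p,L)$ replaced by*
$$\frac{2p}{2p+d}-\frac{110\,\bar\alpha}{dL^2}.$$

PROOF. Call $n$ *bad* if some $\eta\in H_n$ satisfies $\Phi(\eta)\le5\bar\alpha F(n)/(dL^2)$. By Lemmas 3 and 4 and (1), with high probability $4ne_n^2\le(2+o(1))F(n)$. If $n$ is not bad, Lemmas 1(iii) and 4 give
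$$4nL^2r_n^2\ge(5/2-o(1))F(n),$$
and the ball covers. It remains to count the bad integers.

Let $n$ be large and bad, with corresponding $\eta=(\alpha,n)$. Since $n^{d/s}\asymp\Phi(\eta)\lesssim F(n)$, (4) gives $\alpha\ge p-o(1)$. Put
$$J=N^{1/(2s)},\qquad s'=s-1/\log J,\qquad\eta'=((s'-d)/2,\ n/e).$$
The regularity of $\eta'$ belongs to $\mathcal A$ for large $n$. For $|j|\ge J$ we have $e|j|^{s'}\le|j|^s$. Inserting the minimizer for $\eta$ into (2) for $\eta'$ therefore gives
$$B(\eta')\le B(\eta)+CJ^s/n=B(\eta)+C\sqrt N/n.$$
Also $\log\{N(\eta')/N(\eta)\}\le2s/s'\to2$, so $\Phi(\eta')\le(e^2+o(1))\Phi(\eta)$ by Lemma 1(iii). With $\kappa=110\bar\alpha/(dL^2)$, it follows that
$$F(n/e)\le nB(\eta)/e+8\Phi(\eta)\le(1+\kappa)F(n)/e.$$
Thus $\log F$ increases by at least $1-\kappa$ on $(n/e,n]$.

Let $n_1$ be the largest bad integer not exceeding $T$, let $n_2$ be the largest not exceeding $n_1/e$, and continue down to a fixed threshold. Suppose this produces $m$ integers, so that $m\le\log T+1$. The intervals $(n_i/e,n_i]$ are disjoint, cover the large bad integers up to $T$, and have total harmonic weight $m+O(1)$. By (4) and the monotonicity of $F$,
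$$m(1-\kappa)\le\varrho(p)\log T+O(1).$$
Hence $m\le(\varrho(p)+\kappa)\log T+O(1)$, as required. □

Finally, we quantify the known obstruction to adaptive confidence sets on the same scale. The proof uses the mixture method of Ingster (1987).

**Theorem 4.** *Let $p>0$, and let $q>2p$ be arbitrary. Let $\mathcal C_n$ be any data-dependent sets of densities whose Hellinger diameter is $O_P(n^{-q/(2q+d)})$ under each positive, non-uniform $C^\infty$ density. Then, for some $f_0\in\mathcal F_p$, their coverage frequency satisfies*
$$\liminf_{T\to\infty}E_0\mathrm{Fr}_T\le\frac{4p}{4p+d}\cdot\frac{2q+d}{2q}<1.$$

PROOF. We construct $f_0$ as a limit of positive, non-uniform smooth densities $f^{(i)}$, starting from an arbitrary one. Let $\zeta\ne0$ be smooth, supported in $(0,1)^d$, with integral zero. For a large integer $J$ and a vector $\omega$ of $J^d$ signs, put
$$f_\omega(x)=f^{(i)}(x)+2^{-i}J^{-p}\sum_{l\in\{0,\dots,J-1\}^d}\omega_l\zeta(Jx-l).$$
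The perturbation has Sobolev norm of order $p$, and Hölder norm of order $\min(p,1)$, bounded by $C2^{-i}$. Choose $\iota>0$, depending on $i$ but not on $J$, such that $h(f_\omega,f_{\omega'})\le3\iota J^{-p}$ forces $\omega$ and $\omega'$ to differ in at most $J^d/4$ places. Consider
$$T_0=J^{p(2q+d)/q}\log J\ \le\ n\ \le\ T=J^{2p+d/2}/\log J.$$
The limits below are as $J\to\infty$, uniformly over these $n$.

Let $U_n$ be the event that $\mathcal C_n$ has diameter at most $\iota J^{-p}$. Its probability under $f^{(i)}$ tends to one. The likelihood ratio of the uniform mixture over $\omega$ with respect to $f^{(i)}$ has second moment
$$\operatorname{ave}_{\omega,\omega'}\Big(1+\sum_l\omega_l\omega'_lc_l\Big)^n\le\exp\Big(\frac{n^2}2\sum_lc_l^2\Big)\to1,$$
where $0\le c_l\lesssim J^{-2p-d}$. So the probability of $U_n$ also tends to one under the mixture.

Let $U_{n,\omega}$ be the event that $\mathcal C_n$ contains a point within $\iota J^{-p}$ of $f_\omega$. On $U_n$, this occurs for at most a fraction $e^{-J^d/8}$ of the sign vectors, by Hoeffding's inequality. The Kullback–Leibler divergence of the sample under $f_\omega$ from that under $f^{(i)}$ is $O(nJ^{-2p})=O(J^{d/2})$. Fano's inequality gives
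$$\operatorname{ave}_\omega P_{f_\omega}(U_n\cap U_{n,\omega})\le\frac{CJ^{d/2}+\log2}{J^d/8}\to0.$$
Therefore, for large $J$ and some $\omega$,
$$\frac1{\log T}\sum_{n\le T}\frac{P_{f_\omega}(U_{n,\omega})}n\le\frac{\log T_0}{\log T}+o(1)\le\frac{4p}{4p+d}\cdot\frac{2q+d}{2q}+\frac1i.$$

Set $f^{(i+1)}=f_\omega$. Choose the successive values of $J$ so large that the limit $f_0$ is positive and non-uniform, and that at each stage
$$h(f_0,f^{(i+1)})\le\iota J^{-p},\qquad T\|f_0-f^{(i+1)}\|_1\le1/i.$$
Then $f_0\in\mathcal C_n$ implies $U_{n,\omega}$, and replacing $f_\omega$ by $f_0$ changes probabilities by at most $1/i$ for $n\le T$. This gives the bound.

The density $f_0$ is Hölder continuous and has Sobolev smoothness $p$. The same holds for $\log f_0$, because bounded Sobolev functions are stable under smooth composition (Runst and Sickel, 1996, Chapter 5). □

As $L\to\infty$, the constant in Theorem 2 tends to $\frac{2p}{2p+d}\cdot\frac{2q+d}{2q}$, which is smaller than the bound of Theorem 4. We do not know whether another prior attains that bound. Sharpness has been proved only for prior (A) with a single regularity.

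The sample sizes at which coverage fails depend on $f_0$, and Theorem 1 expresses the error through radii that have not yet been observed. The results therefore give no guarantee at a prescribed $n$. Nor can the logarithmic scale be replaced by the ordinary one: in the example of Theorem 2(ii), the ball fails at almost all integers of intervals $[n,n']$ with $n'/n\to\infty$.

## APPENDIX

Let $R_\eta=(f_0+\Lambda/\lambda)^{-1}$, acting on $L_2(\mathbb T^d)$, where $f_0$ denotes multiplication. Put $A_\eta u=R_\eta(f_0u)$ and $g_\eta=\ell-A_\eta\ell$. Then $A_\eta\psi_i=a_i\psi_i$ and $g_\eta=\sum(1-a_i)b_i\psi_i$.

**Lemma 1.** *There is $\lambda_0$ such that the following hold uniformly over $\alpha\in\mathcal A$ and $\lambda\ge\lambda_0$.*

(i) *The operator $R_\eta$ has the continuous kernel $R_\eta(x,z)=1+\sum a_i\psi_i(x)\psi_i(z)$, and*
$$|R_\eta(x,z)|\lesssim N,\qquad\int|R_\eta(x,z)|\,dz\lesssim1.$$
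*The kernel is locally Lipschitz in $\eta$ and Hölder of a fixed order in $(x,z)$, with constants $O(\lambda)$.*

(ii) $\|g_\eta\|_\infty\lesssim N^{-c}$.

(iii) *As $\lambda\to\infty$,*
$$S\sim N\int f_0^{d/s}\int_{\mathbb R^d}\frac{d\xi}{1+|\xi|^s},\qquad\Phi\sim\frac{2\alpha}dS,\qquad V\sim\frac ds\Phi.$$

PROOF. Put $k=\lambda^{1/s}$, and let $y$ range over a compact subset of $(0,\infty)$. Since $s>d$, the function $(y+|\xi|^s)^{-1}$ and its derivatives up to order $d$ are bounded in $L_2(\mathbb R^d)$. By Plancherel's identity and the Cauchy–Schwarz inequality, its inverse Fourier transform $\Gamma_y$ satisfies $\int(1+|z|)^{1/4}|\Gamma_y(z)|\,dz\lesssim1$.

The operator $G_y=(y+\Lambda/\lambda)^{-1}$ is convolution with the periodization of $k^d\Gamma_y(k\,\cdot)$, which we also denote by $G_y$. Hence
$$\int|G_y|\lesssim1,\qquad\int|z|^{1/M}|G_y(z)|\,dz\lesssim k^{-1/M},\tag{12}$$
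where $|z|$ is the torus distance to zero. Its Fourier series gives
$$\|G_y\|_\infty=G_y(0)\sim Ny^{d/s-1}\int(1+|\xi|^s)^{-1}d\xi.$$

We use the resolvent identity
$$R_\eta=G_y+G_y(y-f_0)R_\eta.\tag{13}$$
With $y=1$, it shows that $R_\eta$ maps $L_2$ into continuous functions. Now apply it to a bounded $u$ and evaluate at $x$, with $y=f_0(x)$. By (12),
$$\|R_\eta u\|_\infty\le C\|u\|_\infty+Ck^{-1/M}\|R_\eta u\|_\infty.$$
Thus $R_\eta$, and with it $U_\eta=I+R_\eta(1-f_0)$, is uniformly bounded in the supremum norm for large $\lambda$.

The adjoint of (13) reads $R_\eta=U_\eta G_1$. So $R_\eta$ has the symmetric continuous kernel $R_\eta(\cdot,z)=U_\eta G_1(\cdot-z)$, which is $O(N)$. Its expansion follows from Mercer's theorem. The Fourier series of $G_1$ shows that $G_1$ has the stated Hölder and Lipschitz properties. These pass to $R_\eta$ through the kernel formula and the identity
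$$R_\eta-R_{\eta'}=U_\eta(G_{1,\eta}-G_{1,\eta'})U_{\eta'}^*,$$
in which $U_{\eta'}^*$ is bounded on $L_1$. This proves (i). Part (ii) follows from $g_\eta=U_\eta(I-G_1)\ell$ and (12), since $\int G_1=1$.

The kernel form of (13), with $y=f_0(x)$, gives $R_\eta(x,x)=G_{f_0(x)}(0)+O(Nk^{-1/M})$. Integration against $f_0$ yields the equivalent of $S$. Next,
$$\Phi+S=\int_0^\lambda S(\alpha,t)\,\frac{dt}t,\qquad S(\alpha,t)\le t\sum\mu_i^{-1}\lesssim t,\tag{14}$$
so $\Phi+S\sim(s/d)S$. Finally, $V=D\Phi$ increases with $\lambda$. It therefore lies between $\{\Phi(\lambda)-\Phi(\lambda e^{-x})\}/x$ and $\{\Phi(\lambda e^x)-\Phi(\lambda)\}/x$ for every $x>0$. Let $\lambda\to\infty$ and then $x\to0$. □

Fix a small $c_0>0$ and let
$$E_n=\{\eta:\alpha\in\mathcal A,\ n^{c_0}\le N\le n^{1-c_0}\}.$$
On this set $K_n\asymp nB+N$. Let $W_n$ be the empirical measure minus $P_0$, write $W_nu=\int u\,dW_n$, and put
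$$\xi_i=\sqrt n\,W_n\psi_i,\qquad w_\eta(x)=\int R_\eta(x,z)\,dW_n(z)-g_\eta(x).$$

**Lemma 2.** *With high probability, for all $\eta\in E_n$, we have $\|w_\eta\|_\infty\le n^{-c}$ and*
$$\Big|\sum a_i\xi_i^2-S\Big|+\Big|\sum a_i^2\xi_i^2-V\Big|+n|W_ng_\eta|+n|W_nA_\eta g_\eta|\le n^{-c}K_n.$$

PROOF. We use the following form of Talagrand's inequality (Talagrand, 1996; Giné and Nickl, 2016, Section 3.3). Let $Z$ be the norm of a sum of $n$ independent copies of a centred random vector in a Hilbert space, with norm at most $b$ and covariance at most the identity. Then, with probability at least $1-Ce^{-t}$,
$$|Z-EZ|\le C\{\sqrt{t(n+b\,EZ)}+bt\}.$$

Fix $\eta$ and apply this to the vectors $(\sqrt{a_i}\,\psi_i(X_l))_{i\ge1}$. Here $b\lesssim\sqrt N$ by Lemma 1, $Z^2=n\sum a_i\xi_i^2$ and $EZ^2=nS$. With $t=\log^2n$, the deviation is $O(n^{-c}\sqrt{nN})$. Integrating the tail gives the same bound for the standard deviation of $Z$, and hence for $|EZ-\sqrt{nS}|$. This controls the first term. The second is handled in the same way, with $a_i$ in place of $\sqrt{a_i}$.

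The functions $g_\eta$ and $A_\eta g_\eta$ are uniformly bounded and have variance at most $B$. Bernstein's inequality bounds the last two terms by $C(\sqrt{tnB}+t)$. The function $R_\eta(x,\cdot)$ has supremum and variance $O(N)$, so the same inequality gives $|W_nR_\eta(x,\cdot)|\le n^{-c}$. Together with Lemma 1(ii), this bounds $|w_\eta(x)|$.

The exceptional probabilities are $O(e^{-\log^2n})$, so all the bounds hold simultaneously on a grid in $(\eta,x)$ of mesh $n^{-C}$. Each quantity on the left, and $B$ itself, is obtained by integrating $R_\eta$, or a product of two such kernels, against measures of polynomially bounded variation. Lemma 1(i) extends the bounds from the grid to all $(\eta,x)$. □

Let $Z_n(\eta)=\int\prod_{l\le n}(f_\theta/f_0)(X_l)\,d\Pi(\theta\mid\eta)$, where $\Pi$ is the prior. Put $y_\theta=2(\sqrt{f_\theta/f_0}-1)$, so that $\|y_\theta\|=2h(f_\theta,f_0)\le3$.

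**Lemma 3.** *With high probability, the following hold for all $\eta\in E_n$.*

(i) $-2\log Z_n(\eta)=\{1+O(n^{-c})\}K_n$.

(ii) $n\|w_\eta\|^2=nB+DK_n+O(n^{-c}K_n)$.

(iii) *A draw $\theta$ from the posterior given $\eta$ can be coupled with a Gaussian process $v$, of mean $w_\eta$ and covariance function $R_\eta/n$, so that*
$$nE\|y_\theta-v\|^2\le n^{-c}K_n.$$
*Moreover, $\Pi(\|y_\theta\|_\infty>n^{-c}\mid\eta,X^n)\le n^{-3}$.*

PROOF. We work on the event of Lemma 2. Part (ii) follows from (1) and
$$n\|w_\eta\|^2=\sum a_i^2\xi_i^2+n\sum(1-a_i)^2b_i^2-2nW_nA_\eta g_\eta.$$

*Freeing the normalizing constant.* Let $w=z+\theta-\ell$, where $z\in\mathbb R$ carries Lebesgue measure and $\theta$ has its prior given $\eta$. For a function $\chi$, weight this measure by
$$\exp\Big\{nW_nw-\frac n2\|w\|^2-n\int\chi(w)f_0\Big\}.$$
Denote the total mass by $I_\chi$ and the normalized measure by $\nu_\chi$. We write $I_*,\nu_*$ when $\chi(x)=e^x-1-x-x^2/2$, and $I_0,\nu_0$ when $\chi=0$.

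With $Y=\int e^wf_0$, we have $w=\log(f_\theta/f_0)+\log Y$ and $dz=dY/Y$ for fixed $\theta$. The weight defining $\nu_*$ is
$$Y^ne^{-n(Y-1)}\prod_l(f_\theta/f_0)(X_l).$$
Thus, under $\nu_*$, $\theta$ has the conditional posterior law and $Y$ is an independent gamma variable with shape and rate $n$. Also $I_*=Z_n(\eta)e^nn^{-n}(n-1)!$.

*The Gaussian measure.* Before weighting, the coordinates $\langle z+\theta,\psi_i\rangle$, $i\ge1$, are independent $N(0,\tau^2/\mu_i)$, and the coordinate $i=0$ carries Lebesgue measure. Completing squares shows that $\nu_0$ is the law of $v$ and that
$$-2\log I_0=\log\frac n{2\pi}+nB+\Phi+S-\sum a_i\xi_i^2+2nW_ng_\eta.$$
By Lemma 2 this equals $\{1+O(n^{-c})\}K_n$. Also $nE\|v\|^2=n\|w_\eta\|^2+S+1\lesssim K_n$.

By Lemma 1(i), Dudley's entropy bound and Gaussian concentration, $(E\|v-w_\eta\|_\infty^r)^{1/r}\le C_r\sqrt{N\log n/n}$ for every fixed $r\ge1$. We can therefore choose $\delta=n^{-c}$ so that
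$$(E\|v\|_\infty^r)^{1/r}\le C_r\delta^2\qquad\text{for every }r\ge1.\tag{15}$$

*A truncated remainder.* From now on define $\chi$ by $\chi(0)=\chi'(0)=0$ and $\chi''(x)=e^{\bar x}-1$, where $\bar x$ is $x$ clipped to $[-\delta,\delta]$. It agrees with the exact remainder on that interval, and everywhere $|\chi''|\le2\delta$, $|\chi'(x)|\le2\delta|x|$ and $|\chi(x)|\le\delta x^2$. Jensen's inequality and the bound
$$\log Ee^{\delta n\|v\|^2}\le2\delta n\|w_\eta\|^2-\frac12\sum_{i\ge0}\log(1-4\delta a_i)\lesssim\delta K_n$$
give $|\log(I_\chi/I_0)|\lesssim\delta K_n$. The same calculation shows that $d\nu_\chi/d\nu_0$ is square integrable, so $\|w\|_\infty$ has all moments under $\nu_\chi$.

Let $\mathcal B_t$ be a Wiener process in $L_2(f_0)$ with covariance $2A_\eta/n$. The preconditioned Langevin equations
$$dw_t=-\{w_t-w_\eta+A_\eta\chi'(w_t)\}\,dt+d\mathcal B_t,\qquad dv_t=-(v_t-w_\eta)\,dt+d\mathcal B_t$$
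preserve $\nu_\chi$ and $\nu_0$ respectively; compare Hairer, Stuart and Voss (2007). Indeed, if $w$ is projected on finitely many $\psi_i$ inside $\int\chi(w)f_0$, this is the classical finite-dimensional statement. As the projection increases, the measures converge by dominated convergence. The solutions converge by Gronwall's lemma, the drifts being uniformly Lipschitz.

Start both equations in their invariant laws. Then
$$w_t-v_t=e^{-t}(w_0-v_0)-\int_0^te^{-(t-u)}A_\eta\chi'(w_u)\,du.$$
Let $[w]$ denote either $(E\|w\|^2)^{1/2}$ or $(E\|w\|_\infty^r)^{1/r}$. Since $A_\eta$ is bounded in both underlying norms, $[w_t-v_t]\le C\delta[w_t]$ for large $t$. Hence $[w_t]\le2[v_t]$. We obtain a coupling of $\nu_\chi$ and $\nu_0$ with $nE\|w-v\|^2\lesssim\delta^2K_n$. By (15) we also obtain
$$\nu_\chi(\|w\|_\infty>\delta/2)=O(n^{-r})\qquad\text{for every fixed }r.\tag{16}$$

*Removing the truncation.* The weight defining $\nu_*$ is log-concave in $w$. Therefore $\Omega(x)=\nu_*(\|w\|_\infty\le x)$ is a log-concave function (Borell, 1974). The measures $\nu_*$ and $\nu_\chi$ are proportional on $\{\|w\|_\infty\le\delta\}$. For $x\ge\delta$, (16) thus gives
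$$\log\frac{\Omega(x)}{\Omega(\delta)}\le\frac{2x}\delta\log\frac{\Omega(\delta)}{\Omega(\delta/2)}=O(xn^{-r}/\delta).\tag{17}$$

We have $|\log f_\theta|\le2\|\theta\|_\infty$ and $\tau\le n^C$, and $\|\theta\|_\infty/\tau$ has uniformly sub-Gaussian prior tails. By Jensen's inequality,
$$E_{\nu_*}\|\theta\|_\infty\le\log E_\Pi\big[e^{(2n+1)\|\theta\|_\infty}\mid\eta\big]+2nE_\Pi\big[\|\theta\|_\infty\mid\eta\big]\le n^C.$$
Hence $E_{\nu_*}\|w\|_\infty\le n^C$ and $\Omega(n^{C+10})\ge1-n^{-10}$. Taking $r$ large in (17) gives $\Omega(\delta)\ge1-O(n^{-10})$. So $I_*/I_\chi=1+O(n^{-10})$, which proves (i).

It also follows that draws from $\nu_*$ and $\nu_\chi$ can be made equal, with supremum norm at most $\delta$, outside an event of probability $O(n^{-10})$. Outside that event,
$$\|y_\theta\|_\infty\lesssim\delta,\qquad|y_\theta-w|\lesssim\delta|w|+|\log Y|.$$
Now $E\log^2Y\lesssim1/n$. The exceptional event contributes $O(n^{-5})$ to $E\|y_\theta-v\|^2$, by (15) and $\|y_\theta\|\le3$. Combining the two couplings gives $nE\|y_\theta-v\|^2\lesssim\delta^2K_n+1$, which proves (iii). □

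**Lemma 4.** *Use prior (A) or (B). There are $c_0,c_1>0$ with the following property. Let $H_n$ be the set of $\eta$, in the range defining $F(n)$, such that*
$$K_n(\eta)\le(1+n^{-c_1})F(n).$$
*Then $H_n\subset E_n$ and $F(n)\gtrsim n^{c_0}$ for large $n$. With high probability there is $\bar w$ in the closed convex hull of $\{w_\eta:\eta\in H_n\}$ such that*
$$\big|2e_n-\|\bar w\|\big|\le\epsilon_n,\qquad\inf_{H_n}\rho_\eta-\epsilon_n\le2r_n\le\sup_{H_n}\rho_\eta+\epsilon_n,$$
*where $\epsilon_n=n^{-c}\sqrt{F(n)/n}$ and $\rho_\eta^2=\|w_\eta-\bar w\|^2+S(\eta)/n$. In particular, $e_n+r_n\lesssim\sqrt{F(n)/n}$.*

PROOF. Put $c_*=1-\varrho(p)$. Choose $c_0$ so that $c_0\max\{s/d,s/(2\alpha)\}<c_*$ throughout $\mathcal A$. Under (B), also take it small enough that $\mathcal A\times\{n\}\subset E_n$. If $K_n\le2F(n)$, then (3), (4) and Lemma 1 give $\lambda\gtrsim n^{c_*}$ and $N\lesssim n^{1-c_*}$. This proves the first two assertions.

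Take a point with $K_n\le F(n)+1$. By Lemma 1(i) and (14), $K_n\le F(n)+O(1)$ on a neighbourhood of it of radius $n^{-C}$. This neighbourhood has prior mass at least $\exp\{-n^{-c}F(n)\}$. Under (B) that is immediate. Under (A) it follows from the form of the gamma density, because
$$\tau^{d/\alpha}=N(N/n)^{d/(2\alpha)}\tag{18}$$
lies there between $n^{-C}$ and $n^{-c}F(n)$. By Lemma 3(i), the denominator of Bayes' formula is at least $\exp\{-\frac12(1+n^{-c})F(n)\}$. If $c_1$ is small enough, Lemma 3(i) then shows that $E_n\setminus H_n$ has posterior mass at most $e^{-n^c}$.

Under (A) we must also exclude $E_n^c$. Put $b=\frac14\int f_0\log f_0$, which is bounded away from zero on $\mathcal F_p(M)$. By Hoeffding's inequality, with high probability the likelihood ratio is at most $e^{-nb}$ on $\{\|\theta\|_\infty\le b\}$. By (18) and the gamma and Gaussian tails, the sets
$$\{N>n^{1-c_0}\}\qquad\text{and}\qquad\{N<n^{c_0},\ \|\theta\|_\infty>b\}$$
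have prior mass at most $\exp(-n^{1-c_*+c})$. By Markov's inequality, with high probability the integral of the likelihood ratio over each is at most $n^2$ times this bound. These contributions are negligible by (4). Thus $\Pi(\eta\notin H_n\mid X^n)\le n^{-3}$.

Now let $E$ denote posterior expectation, and put
$$\bar w=E[w_\eta\mid\eta\in H_n],\qquad\hat y=2(\sqrt{\hat f_n/f_0}-1).$$
Lemma 3 gives $\|Ey_\theta-\bar w\|\le\epsilon_n$ and $E\|y_\theta\|^2\lesssim F(n)/n$. The event $U=\{\|y_\theta\|_\infty\le n^{-c}\}$ has posterior probability at least $1-2n^{-3}$. Since $(1+\hat y/2)^2=E(1+y_\theta/2)^2$, the inequalities of Jensen and Minkowski give, pointwise,
$$0\le\hat y-Ey_\theta\le\tfrac14E[y_\theta^21_U]+2\{E[y_\theta^21_{U^c}]\}^{1/2}.$$
The right side has norm at most $n^{-c}E\|y_\theta\|+O(n^{-3/2})$. Hence $\|\hat y-\bar w\|\le\epsilon_n$, after reducing $c$. As $2e_n=\|\hat y\|$, the first estimate follows.

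Given $\eta\in H_n$, the variable $\|v-\bar w\|$ has second moment $\rho_\eta^2+1/n$. Its variance is at most $1/n$, by the Gaussian Poincaré inequality. Reduce $c$ once more. By Lemma 3(iii) and Markov's inequality, $2h(f_\theta,\hat f_n)=\|y_\theta-\hat y\|$ is within $\epsilon_n$ of $\rho_\eta$ with conditional posterior probability tending to one, uniformly on $H_n$. This gives the bounds on the quantile $r_n$. The last assertion follows from Lemma 3(ii), (1) and $S\lesssim K_n$. □

**Lemma 5.** *Use prior (A). There are non-random numbers $\mathcal E_n$ satisfying (9) such that, for large $n$ and all $\eta\in H_n$,*
$$|DK_n|/n+|B-F'(n)|+|\Phi/n-G(n)|\lesssim\mathcal E_n.\tag{19}$$
*With high probability,*
$$2e_n\le\sqrt{F'(n)}+C\sqrt{\mathcal E_n},\qquad2r_n\ge(1-o(1))\sqrt{\frac d{2\bar\alpha}G(n)}-C\sqrt{\mathcal E_n}.$$
*If $\mathcal A=\{\alpha\}$, the two-sided estimates (8) hold with high probability.*

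PROOF. For a sufficiently small $c>0$, put
$$\mathcal E_n=\sup_{\eta\in H_n}|B(\eta)-F'(n)|+n^{-c}F(n)/n.$$
If $\eta\in H_m$, then for every $t>0$,
$$F(t)\le K_t(\eta)\le(1+m^{-c_1})F(m)+(t-m)B(\eta).$$
For $n\le m<2n$, take $t=m\pm k$ with $k=\lceil n^{1-c_1/2}\rceil$. Concavity gives
$$|B(\eta)-F'(m)|\le F'(m-k)-F'(m+k)+m^{-c_1}F(m)/k.$$
On summing over $m$, the differences telescope to at most $2kF'(n-k)\lesssim kF(n)/n$. The remaining terms sum to $O(n^{-c_1/2}F(n))$. This proves (9).

Direct differentiation gives $|DK_n|\le2K_n$ and $|D^2K_n|\le4K_n$. At $\eta\in H_n$, change $\log\lambda$ by $\pm n^{-c_1/2}$. Since $K_n\ge F(n)$ everywhere, Taylor's formula yields $|DK_n|\lesssim n^{-c_1/2}F(n)$. The rest of (19) follows from the definition of $\mathcal E_n$ and from $\Phi=K_n-nB$.

By Lemma 3(ii) and (19), $\|w_\eta\|^2=F'(n)+O(\mathcal E_n)$ on $H_n$. By Lemma 1(iii), $S\sim d\Phi/(2\alpha)$ there. Lemma 4 and the convexity of the norm now give the two one-sided bounds.

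Finally, let $\mathcal A=\{\alpha\}$, and take $\eta,\eta'\in H_n$ with $\lambda<\lambda'$. The eigenbasis is the same at both points, and
$$w_{\eta'}-w_\eta=\sum(a_i'-a_i)(b_i+\xi_i/\sqrt n)\psi_i,\qquad0\le a_i'-a_i\le1.$$
By Lemma 2,
$$\|w_{\eta'}-w_\eta\|^2\le2\{B(\eta)-B(\eta')\}+\frac2n\{S(\eta')-S(\eta)\}+O(\mathcal E_n).$$
Since $DS\le S\lesssim V=D\Phi$, (19) gives
$$S(\eta')-S(\eta)\lesssim\Phi(\eta')-\Phi(\eta)\lesssim n\mathcal E_n.$$
Hence $\|w_\eta-\bar w\|^2\lesssim\mathcal E_n$ throughout $H_n$, and Lemma 4 gives (8). □
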